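\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem*{notation}{Notation}

\DeclareMathOperator{\Dim}{Dim}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dimFS}[1]{\dim_{\textup{FS}}^{#1}}
\newcommand{\DimFS}[1]{\Dim_{\textup{FS}}^{#1}}

\title{Information Inequalities and the Limits of\\ Multihead Finite-State Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multihead finite-state compressor consults the past of its input through oblivious trailing heads, which move at rational speeds. This paper determines how the optimal compression ratios for different sets of speeds constrain one another. For any finite list of speed sets, we show that the vectors of ratios of sequences whose lower and upper ratios agree fill a convex body, up to its relative boundary. This body is defined by the information inequalities and one scaling law, and membership in it is undecidable when the speed sets are part of the input. We then prove that trailing heads improve the upper compression ratio of any sequence by a factor of at most $\zeta$, the sum of the multiplicative monoid generated by their speeds. For every set of speeds, a normal sequence attains this factor. Finally, when only the number $h$ of heads is prescribed, there are no constraints beyond the trivial ones. Any two nonincreasing sequences $s_h\leq s'_h$ in $[0,1]$ are the $h$-head predimensions and strong predimensions of a single sequence.
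\end{abstract}

\section{Introduction}

We study how much a finite-state compressor can gain from additional read heads, and which combinations of gains can occur on one sequence.

The finite-state dimension $\dimFS{}(S)$ of Dai, Lathrop, Lutz, and Mayordomo~\cite{FSD} and the strong dimension $\DimFS{}(S)$ of Athreya, Hitchcock, Lutz, and Mayordomo~\cite{AHLM} are the optimal lower and upper ratios of finite-state compressors on a sequence $S$. The sequences of dimension 1 are exactly the Borel normal sequences~\cite{SS72,BHV}, which raises the question of which stronger automata can compress a normal sequence~\cite{BCH15,CP}. Becher, Carton, and Heiber~\cite{BCH18} constructed a normal sequence with $S[2n]=S[n]$, so a second head moving at half speed is enough. This example led Huang, Li, Lutz, and Lutz~\cite{MFSD} to define the $h$-head predimensions $\dimFS{(h)}$ and $\DimFS{(h)}$, using gamblers with $h-1$ oblivious trailing heads. Their hierarchy theorem gives, for each $h$, a binary sequence with $\dimFS{(h)}(S)=1$ and $\DimFS{(h+1)}(S)\leq 1-1/p$, where $p$ is the $(h+1)$st prime. N.~Lutz~\cite{MFSC} then proved that these predimensions are optimal compression ratios.

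Every oblivious head has a rational speed. For a finite set $A\subseteq\Q\cap(0,1)$, let $\rho^A(S)$ and $R^A(S)$ be the optimal lower and upper compression ratios on $S$ with trailing speeds in $A$. Our first theorem identifies the laws that these ratios obey. Call a function $r$ on finite sets of positive rationals a \emph{profile} if it satisfies every linear inequality valid for joint Shannon entropies, together with
\[r(\gamma F)=\gamma\,r(F)\qquad\text{and}\qquad r(\{1\})\leq 1.\]
We prove that every sequence has a profile with
\[\rho^A(S)\leq r(A\cup\{1\})-r(A)\leq R^A(S)\]
for all $A$. Conversely, given a profile and finitely many sets $A$, some sequence has both ratios arbitrarily close to the middle term for each of those sets (Theorem~\ref{thm:region}). Thus the only restriction imposed by keeping all heads on one tape is the scaling law. It follows that Shannon's inequalities do not suffice to describe multihead compression, and that it is undecidable whether a given vector of ratios can be approached.

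Our second theorem gives the exact value of a set of heads. Let $\Gamma(A)$ be the multiplicative monoid generated by $A$, and let $\zeta(A)$ be the sum of its elements. For every sequence $S$,
\[R^A(S)\geq\frac{\DimFS{}(S)}{\zeta(A)},\]
and for every $A$ there is a normal sequence with $\rho^A(S)=R^A(S)=1/\zeta(A)$ (Theorem~\ref{thm:zeta}). For multiplicatively independent speeds, this constant is $\prod_{\alpha\in A}(1-\alpha)$. Heads of speeds $2/3$ and $3/4$, for example, together read old symbols faster than the leading head reads new ones, yet their best upper ratio on normal sequences is $1/12$. The reason is that dilations commute: when a block is traced back to the earlier blocks that explain it, different paths reach the same places. We also bound $\rho^A$ from below, without claiming sharpness. That bound shows that no single multihead compressor has lower ratio zero on a normal sequence.

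Our third theorem finds all possible head hierarchies. For any nonincreasing sequences $(s_h)$ and $(s'_h)$ with $0\leq s_h\leq s'_h\leq 1$, there is one sequence $S$ such that
\[\dimFS{(h)}(S)=s_h\qquad\text{and}\qquad\DimFS{(h)}(S)=s'_h\]
for every $h$ (Theorem~\ref{thm:hierarchy}). In particular, one additional head can lower the predimension from 1 to 0. By the second theorem, such a drop requires infinitely many different sets of speeds to be useful on the same sequence.

The proofs rest on two translations. In Section~\ref{sec:c2p} we express compression ratios as conditional entropies of windows and average over scales to obtain a profile. In Section~\ref{sec:p2s} we go back, by interleaving correlated random streams at different rates. Section~\ref{sec:s2h} nests and glues these interleavings, and Section~\ref{sec:main} proves the three theorems.

The closest earlier examples are those of Aistleitner, Becher, and Carton~\cite{ABC}, who obtained normal sequences satisfying $S[pn]=S[n]$ for all $p$ in a finite set of primes. Their sequences and that of~\cite{BCH18} attain our bound when the speeds are reciprocals of primes; the bound shows that they are optimal. Our entropy formula adapts the one-head arguments of~\cite{ZL78,BHV,KS21}, for which a version with a separate oracle sequence appears in~\cite{NPS}. The first theorem is in the spirit of the characterizations of information inequalities by Kolmogorov complexity~\cite{HRSV}, finite groups~\cite{CY02}, and fractal dimensions~\cite{Shen}. The undecidability is derived from a theorem of Yashfe~\cite{Yashfe}. Adaptive heads, which are more powerful~\cite{CGLL,CGL}, are outside the scope of this paper.

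\section{Compressors and Head Speeds}\label{sec:model}

\begin{notation}
Fix an alphabet $\Sigma$ of size $b\geq 2$. Entropies are taken to base $b$; see~\cite{CT06} for their standard properties. We write $S[m:n]$ for $S[m]\ldots S[n-1]$ and $\Q^+$ for the positive rationals. A subset of $\N$ is \emph{periodic} if it is a union of residue classes for some modulus.
\end{notation}

We use the model of~\cite{MFSC}. An \emph{$h$-head finite-state compressor} $C$ has a finite state space $T\times Q$ and an initial state $(t_0,q_0)$. In step $n$, its leading head is at position $n$ and its trailing heads are at positions $\pi_1(n),\ldots,\pi_{h-1}(n)$, all initially 0. It outputs a binary string $\nu(q_n,S[n])$ and updates by
\[t_{n+1}=\delta_T(t_n),\qquad \pi(n+1)=\pi(n)+\mu(t_n),\qquad
q_{n+1}=\delta_Q\big(q_n,S[\pi_1(n)],\ldots,S[\pi_{h-1}(n)],S[n]\big),\]
where $\mu:T\to\{0,1\}^{h-1}$. Its total output on a string $w$ is $C(w)$. Throughout the paper, compressors are \emph{information-lossless}: the map $w\mapsto(C(w),t_{|w|},q_{|w|})$ is injective. When $S$ is understood, put
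\[f_C(y)=\frac{|C(S[0:\lfloor y\rfloor])|}{\log_2 b}.\]
The \emph{lower} and \emph{upper ratios} of $C$ on $S$ are the limits inferior and superior of $f_C(N)/N$. The main theorem of~\cite{MFSC} says that their infima over all $h$-head compressors are $\dimFS{(h)}(S)$ and $\DimFS{(h)}(S)$.

The sequence $(t_n)$ eventually cycles with some period $\ell\leq|T|$. So, as noted in~\cite{MFSD}, trailing head $i$ has a \emph{speed} $\alpha_i\in[0,1]$, a multiple of $1/\ell$, with $|\pi_i(n)-\alpha_in|\leq|T|$ for all $n$.

\begin{definition}
A \emph{speed set} is a finite, possibly empty set $A\subseteq\Q\cap(0,1)$. A compressor \emph{uses} $A$ if all its trailing speeds lie in $A\cup\{0,1\}$. The infima of the lower and upper ratios on $S$ of the compressors that use $A$ are $\rho^A(S)$ and $R^A(S)$.

Let $\Gamma(A)$ be the set of all products of elements of $A$, with repetitions allowed and including the empty product 1. Define
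\[\zeta(A)=\sum_{\gamma\in\Gamma(A)}\gamma.\]
\end{definition}
Expanding geometric series gives
\begin{equation}\label{eq:euler}
\zeta(A)\leq\prod_{\alpha\in A}\frac{1}{1-\alpha},
\end{equation}
with equality when the elements of $A$ are multiplicatively independent.

\section{Window Entropies and Profiles}\label{sec:profiles}

\begin{definition}
For $S\in\Sigma^\omega$, $\gamma\in\Q^+$, and reals $x\geq 0$ and $k>0$, define the \emph{window}
\[W_\gamma(x,k)=S\big[\lfloor\gamma x\rfloor:\lfloor\gamma(x+k)\rfloor\big].\]
For finite $F\subseteq\Q^+$, let $W_F=(W_\gamma)_{\gamma\in F}$. Let $\Lambda_N(F,k)$ be the distribution of $W_F(x,k)$ when $x$ is uniform on the real interval $[0,N]$, and let $H_N(F,k)$ be its entropy. For a speed set $A$, put
\[E_N(A,k)=\frac{H_N(A\cup\{1\},k)-H_N(A,k)}{k}=\frac{H(W_1\mid W_A)}{k}.\]
\end{definition}
We allow real parameters in order to have the exact identity
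\begin{equation}\label{eq:scaling}
H_N(\gamma F,k)=H_{\gamma N}(F,\gamma k).
\end{equation}

A function on the subsets of a finite set $\Phi$ is \emph{entropic} if it has the form $F\mapsto H((U_\gamma)_{\gamma\in F})$ for some finite-valued random variables $U_\gamma$. It is \emph{almost entropic} if it is a limit of entropic functions. The almost entropic functions form a closed convex cone~\cite{ZY97}, so they are exactly the functions satisfying all linear information inequalities. In particular, they are \emph{polymatroids}: they vanish on $\emptyset$ and are monotone and submodular.

\begin{definition}
A \emph{profile} is a real function $r$ on the finite subsets of $\Q^+$ such that
\begin{enumerate}
\item[(P1)] $r$ is almost entropic on the subsets of each finite $\Phi\subseteq\Q^+$;
\item[(P2)] $r(\gamma F)=\gamma\,r(F)$ for all $\gamma\in\Q^+$ and all $F$;
\item[(P3)] $r(\{1\})\leq 1$.
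\end{enumerate}
Write $r(1\mid A)=r(A\cup\{1\})-r(A)$. For a list $\bA=(A_1,\ldots,A_m)$ of speed sets, let
\[K(\bA)=\big\{\big(r(1\mid A_1),\ldots,r(1\mid A_m)\big)\;\big|\; r\text{ is a profile}\big\}.\]
\end{definition}
The three conditions are closed and convex, and they imply $0\leq r(F)\leq\sum_{\gamma\in F}\gamma$. Hence $K(\bA)$ is a compact convex subset of $[0,1]^m$.

\section{From Compressors to Profiles}\label{sec:c2p}

In this section, $o(1)$ refers to $N\to\infty$ with everything else fixed.

\begin{lemma}\label{lem:lower}
If $C$ uses $A$, then there is a constant $c$ such that, for all $S$ and all real $k\geq 2$,
\[E_N(A,k)\leq\frac{f_C(N)}{N}+\frac{c\log k}{k}+o(1).\]
\end{lemma}
\begin{proof}
Given $x$, put $n=\lfloor x\rfloor$ and $n'=\lfloor x+k\rfloor$, and let $z$ be the output in steps $n,\ldots,n'-1$. Call a head \emph{slow} if its speed is less than 1. Once $x$ exceeds some $x_0$, we have $n\geq|T|$, and the slow heads stay to the left of position $n$ during these steps. For such $x$, define the \emph{context} to consist of
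\begin{itemize}
\item $t_n$, $q_n$, $q_{n'}$, and $n'-n$;
\item the string $S[n-|T|:n]$ and the lag $n-\pi_i(n)\leq|T|$ of each head of speed 1;
\item the symbols read by each slow head in these steps.
\end{itemize}
The head movements in these steps are determined by $t_n$. A head of speed $\alpha\in A$ scans an interval whose endpoints are within a constant of those of $W_\alpha$, and a head of speed 0 scans a bounded interval. So, given $W_A$, the number of possible contexts is bounded independently of $k$.

The context and $z$ determine $W_1$. To see this, suppose that $x,\tilde x>x_0$ have the same context and output, and have leading windows $w,\tilde w$. On input $S[0:n]\tilde w$, the last $n'-n$ steps of $C$ reproduce its steps on $S$ starting at $\lfloor\tilde x\rfloor$. Therefore $S[0:n]w$ and $S[0:n]\tilde w$ have the same output and final state, and $w=\tilde w$.

Since $|z|=O(k)$ and the event $x\leq x_0$ has probability $o(1)$,
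\[H(W_1\mid W_A)\leq H(z)+O(1)+o(1)\leq\frac{\mathbb{E}|z|}{\log_2 b}+O(\log k)+o(1).\]
Finally,
\[\frac{\mathbb{E}|z|}{\log_2 b}=\frac1N\int_0^N\big(f_C(x+k)-f_C(x)\big)\,dx\leq\frac{kf_C(N+k)}{N}=\frac{kf_C(N)}{N}+o(1).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:upper}
Let $A$ be a speed set, and let $t\in\Z^+$ satisfy $tA\subseteq\Z$. There is a constant $c$ such that, for each $k\in\Z^+$, some compressor $C$ that uses $A$, with $|A|+1$ heads and $|T|=t$, satisfies
\[\frac{f_C(N)}{N}\leq E_N(A,k)+\frac ck+o(1)\]
for all $S$.
\end{lemma}
\begin{proof}
A counter modulo $t$ keeps a head at $\lfloor\alpha n\rfloor$ for each $\alpha\in A$. All other memory is kept in $Q$. A \emph{codebook} assigns to each element of $(\Sigma^{\leq k})^A$ a binary prefix code on $\Sigma^k$ with word lengths at most $b^k$. There are finitely many codebooks. The \emph{codeword at $n\in\N$} is the word for $W_1(n,k)$ in the code assigned to $W_A(n,k)$.

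Let $L=mk$, with $m$ to be chosen, and take $n_0$ such that $\alpha(n+L)\leq n$ for all $n\geq n_0$ and $\alpha\in A$. The compressor copies the first $n_0$ symbols in a fixed-length code. It then works in blocks of $L$ steps, storing all symbols that its heads read during the current block. A \emph{description} of the block starting at $n$ consists of
\begin{itemize}
\item an offset $0\leq u<k$ and the index of a codebook, in fixed-length codes;
\item the codewords at $n+u+jk$ for $0\leq j<m-1$;
\item the $k$ symbols of the block not covered by these codewords, in a fixed-length code.
\end{itemize}
The trailing windows needed here have been read before the last step of the block. In that step, $C$ outputs a shortest description. These trailing windows lie in $S[0:n]$, so complete blocks can be decoded in order. An incomplete block is stored in the state. Thus $C$ is information-lossless.

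It suffices to prove the bound for integers $N$. Take $n$ uniform on $\{0,\ldots,N-1\}$, and take the codebook of Huffman codes for the conditional distributions of $W_1(n,k)$ given $W_A(n,k)$. Rounding $x$ down to $n$ moves each window endpoint by at most one. So the mean codeword length is at most $kE_N(A,k)\log_2b+O(1)$, with a constant independent of $k$.

Averaging over $u$ shows that the output on a block has length at most $1/k$ times the total length of the codewords at its positions, plus a constant $c'$ that does not depend on $m$. Summing over blocks gives
\[f_C(N)/N\leq E_N(A,k)+O(1/k)+c'/L+o(1).\]
Choose $m\geq c'$.
\end{proof}

\begin{corollary}\label{cor:formula}
For all $S$ and $A$, with $k$ ranging over integers,
\[\rho^A(S)=\lim_{k\to\infty}\liminf_{N\to\infty}E_N(A,k),\qquad R^A(S)=\lim_{k\to\infty}\limsup_{N\to\infty}E_N(A,k).\]
Moreover, $\dimFS{(h)}(S)=\inf_{|A|<h}\rho^A(S)$ and $\DimFS{(h)}(S)=\inf_{|A|<h}R^A(S)$. In particular, $\rho^\emptyset=\dimFS{}$ and $R^\emptyset=\DimFS{}$.
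\end{corollary}
\begin{proof}
The two lemmas give
\[\limsup_k\liminf_NE_N(A,k)\leq\rho^A(S)\leq\liminf_k\liminf_NE_N(A,k),\]
and likewise for $R^A$. They also show that $|A|+1$ heads suffice to approach both infima. Conversely, every $h$-head compressor uses some $A$ with $|A|<h$.
\end{proof}

The entropies $H_N$ need not converge. To extract a profile, we average them over all scales.

\begin{lemma}\label{lem:profile}
For every $S$ there is a profile $r$ such that $\rho^A(S)\leq r(1\mid A)\leq R^A(S)$ for all $A$.
\end{lemma}
\begin{proof}
Fix a nonprincipal ultrafilter $\mathcal U$ on $\Z^+$, and define
\[\bar H(F,k)=\lim_{j\to\mathcal U}\frac1j\int_0^jH_{2^u}(F,k)\,du.\]
This average is linear, lies between the limits inferior and superior as $N=2^u\to\infty$, and is unchanged when $N$ is multiplied by a constant. So~\eqref{eq:scaling} gives $\bar H(\gamma F,k)=\bar H(F,\gamma k)$. For each $k$, the function $\bar H(\cdot,k)$ satisfies (P1), since the almost entropic cone is closed and convex.

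The tuple $W_F(x,k+k')$ is determined by $W_F(x,k)$ and $W_F(x+k,k')$, and translating $x$ by $k$ changes its distribution by $o(1)$. Hence $\bar H(F,\cdot)$ is subadditive. It is also nonnegative and bounded on bounded intervals, so
\[r(F)=\lim_{k\to\infty}\bar H(F,k)/k\]
exists, with $k$ real, by Fekete's lemma. This function satisfies (P1)--(P3). Finally, $r(1\mid A)$ is the limit in $k$ of the averages of $E_N(A,k)$, so Corollary~\ref{cor:formula} gives the two inequalities.
\end{proof}

\section{From Profiles to Sequences}\label{sec:p2s}

\begin{construction}\label{const:shuffle}
A \emph{system} $\cY$ has a finite or countable set $I$ of \emph{streams} and consists of
\begin{itemize}
\item jointly distributed $\Sigma$-valued random variables $Y=(Y_\sigma)_{\sigma\in I}$;
\item positive rational \emph{rates} $p_\sigma$ with sum 1;
\item a partition of $\N$ into periodic sets $P_\sigma$ of densities $p_\sigma$.
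\end{itemize}
Such a partition exists for any rates. Choose the sets one at a time from the residue classes, for a suitable modulus, that are not yet used, always including the least uncovered integer.

Take independent copies $Y^{(0)},Y^{(1)},\ldots$ of $Y$. The \emph{shuffle} of $\cY$ is the random sequence that has $Y^{(j)}_\sigma$ at the $j$th element of $P_\sigma$, counting from 0.

For finite $F\subseteq\Q^+$, let $Y[F]$ be the finite tuple of those $Y_\sigma$ with $p_\sigma\in F$, and write $\tau/F=\{\tau/\beta\mid\beta\in F\}$. Define
\[g_\cY(F)=\sum_{\tau\in\Q^+}\tau\,H\big(Y[\tau/F]\big),\]
which is at most $\sum_{\beta\in F}\beta$, and
\begin{equation}\label{eq:value}
v_\cY(A)=g_\cY(A\cup\{1\})-g_\cY(A)=\sum_{\tau\in\Q^+}\tau\,H\big(Y[\{\tau\}]\;\big|\;Y[\tau/A]\big).
\end{equation}
\end{construction}

Informally, at time $x$ a head of speed $\beta$ is reading copy number $\beta p_\sigma x$ of stream $\sigma$. Observations can be correlated only when they have the same value of $\beta p_\sigma$.

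\begin{lemma}\label{lem:finite}
Let $\cY$ have finitely many streams, and let $F\subseteq\Q^+$ be finite. For $k\in\Z^+$ and fixed $x$, let $\lambda_x$ be the distribution of $W_F(x,k)$ in the shuffle. There are $\Pi\in\Z^+$, independent of $k$, and $x_0=x_0(k)$ such that the following hold.
\begin{enumerate}
\item For $x\geq x_0$, the windows are disjoint. If $W_\beta$ contains $Y^{(j)}_\sigma$ and $W_{\beta'}$ contains $Y^{(j)}_{\sigma'}$, then $\beta p_\sigma=\beta'p_{\sigma'}$.
\item Almost surely, $\Lambda_N(F,k)$ converges to $\frac1\Pi\int_{x_0}^{x_0+\Pi}\lambda_x\,dx$.
\item This limit has entropy $k\,g_\cY(F)+O(1)$, with a constant independent of $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|P_\sigma\cap[0,n)|=p_\sigma n+O(1)$. So the indices $j$ for which $W_\beta$ contains $Y_\sigma^{(j)}$ form an interval with endpoints $\tau x+O(1)$ and $\tau(x+k)+O(1)$, where $\tau=\beta p_\sigma$. There are finitely many values of $\tau$, and for large $x$, intervals with different $\tau$ are disjoint. The windows themselves are disjoint for the same reason. This proves (1).

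Choose $\Pi$ so that $\beta\Pi$ is a period of every $P_\sigma$ for every $\beta\in F$. Adding $\Pi$ to $x$ preserves the stream of each place in each window, and it adds $\tau\Pi$ to the indices belonging to $\tau$. Thus $\lambda_{x+\Pi}=\lambda_x$ for $x\geq x_0$, and the expectation of $\Lambda_N(F,k)$ has the stated limit.

For each $x$, the set of $x'$ whose windows share a copy of $Y$ with those at $x$ has measure bounded independently of $x$. Each probability in $\Lambda_N(F,k)$ therefore has variance $O(1/N)$. Chebyshev's inequality and the Borel--Cantelli lemma give almost sure convergence along the squares. The ratio of consecutive squares tends to 1, so (2) follows.

For each $\tau$, there are $\tau k+O(1)$ copies of $Y$ whose coordinates in the windows are exactly $Y[\tau/F]$, and only $O(1)$ other copies appear. Hence $H(\lambda_x)=k\,g_\cY(F)+O(1)$ for $x\geq x_0$. During one period, the window endpoints change a number of times that is bounded independently of $k$. So the limit is a mixture of $O(1)$ distributions $\lambda_x$, which gives (3).
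\end{proof}

\begin{lemma}\label{lem:shuffle}
The shuffle $S$ of any system $\cY$ almost surely satisfies $\rho^A(S)=R^A(S)=v_\cY(A)$ for all $A$.
\end{lemma}
\begin{proof}
For finitely many streams, combine Lemma~\ref{lem:finite} with Corollary~\ref{cor:formula}.

In general, keep the first finitely many streams, and merge the others, of total rate $\eta$, into one constant stream. This gives a finite system $\cY'$ whose shuffle $S'$ agrees with $S$ outside a periodic set of density $\eta$. The windows of either sequence are determined by those of the other, the residues of their starting positions modulo the period, and $\eta k\sum_{\beta\in F}\beta+O(1)$ further symbols. So the two values of $H_N(F,k)$ differ by at most $\eta k\sum_{\beta\in F}\beta+O(1)$, uniformly in $N$ and $k$. Also
\[|g_\cY(F)-g_{\cY'}(F)|\leq\eta\sum_{\beta\in F}\beta,\]
because stream $\sigma$ occurs only in the terms with $\tau\in p_\sigma F$. Apply Corollary~\ref{cor:formula} and let $\eta\to 0$.
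\end{proof}

For a list $\bA=(A_1,\ldots,A_m)$, let $V(\bA)$ be the set of vectors $(v_\cY(A_1),\ldots,v_\cY(A_m))$, over all systems $\cY$.

\begin{lemma}\label{lem:convex}
The set $V(\bA)$ is convex.
\end{lemma}
\begin{proof}
The sum~\eqref{eq:value} is additive over independent families of streams, and multiplying all rates of a family by a rational multiplies its contribution by that rational. Given systems $\cY,\cY'$ and a real $w\in(0,1)$, write $w=\sum_jw_j$ and $1-w=\sum_jw'_j$ with positive rational terms. Take independent copies of $\cY$ with rates multiplied by the $w_j$, and of $\cY'$ with rates multiplied by the $w'_j$. Together they form a system with values $wv_\cY+(1-w)v_{\cY'}$.
\end{proof}

\begin{lemma}\label{lem:dense}
The set $V(\bA)$ is a dense subset of $K(\bA)$.
\end{lemma}
\begin{proof}
The inclusion follows from Lemmas~\ref{lem:profile} and~\ref{lem:shuffle}. For density, fix a profile $r$ and $\varepsilon>0$. Choose a finite nonempty $\Phi\subseteq\Q^+$ such that all but an $\varepsilon$ fraction of the $\gamma\in\Phi$ satisfy $\gamma A_i\subseteq\Phi$ for every $i$. The usual F\o lner sets work: take the primes occurring in the numerators and denominators of the speeds, and let their exponents range over a large box.

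Let $\eta>0$. By (P1), there are random variables $(U_\gamma)_{\gamma\in\Phi}$ whose joint entropies are all within $\eta$ of $r$. By (P2) and (P3), $H(U_\gamma)\leq\gamma+\eta$. Take $L$ independent samples, where $L\Phi\subseteq\Z$, and write $U_\gamma^L$ for the samples of $U_\gamma$. By the source coding theorem, $U_\gamma^L$ can be encoded by $\lceil(\gamma+2\eta)L\rceil$ symbols of $\Sigma$, with error probability tending to 0 as $L\to\infty$. Let $X_\gamma$ be the first $\gamma L$ symbols of the encoding. It is a function of $U_\gamma^L$, and Fano's inequality gives $H(U_\gamma^L\mid X_\gamma)\leq 3\eta L$ for large $L$. Writing $X_F=(X_\gamma)_{\gamma\in F}$, we obtain
\begin{equation}\label{eq:approx}
|H(X_F)/L-r(F)|\leq(3|\Phi|+1)\eta\qquad\text{for all }F\subseteq\Phi.
\end{equation}

Make each of the $\gamma L$ symbols of $X_\gamma$ a stream of rate $1/(|\Phi|\gamma L)$. These rates sum to 1. Dividing the rate for $\gamma$ by $\alpha$ gives the rate for $\gamma\alpha$, so~\eqref{eq:value} becomes
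\[v_\cY(A_i)=\frac{1}{|\Phi|}\sum_{\gamma\in\Phi}\frac{H(X_\gamma\mid X_{\gamma A_i\cap\Phi})}{\gamma L}.\]
Each quotient lies in $[0,1]$. If $\gamma A_i\subseteq\Phi$ and $\eta$ is small enough in terms of $\Phi$ and $\varepsilon$, then by~\eqref{eq:approx} the quotient is within $\varepsilon$ of
\[\frac{r(\gamma A_i\cup\{\gamma\})-r(\gamma A_i)}{\gamma}=r(1\mid A_i).\]
Hence $|v_\cY(A_i)-r(1\mid A_i)|\leq 2\varepsilon$ for every $i$.
\end{proof}

\section{From Shuffles to Hierarchies}\label{sec:s2h}

Prescribing the predimensions exactly requires control of infinitely many speed sets at once. We obtain it by taking limits of shuffles. Call a sequence \emph{convergent} if $\Lambda_N(F,k)$ converges for every finite $F\subseteq\Q^+$ and every $k\in\Z^+$, and call the family of limits its \emph{statistics}. Convergence of such families means convergence for each pair $(F,k)$.

Switching abruptly from one sequence to another would destroy the correlations between distant windows. The next lemma makes the switch gradually, along sets that are almost invariant under dilation.

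\begin{lemma}\label{lem:glue}
Let $S_1,S_2,\ldots$ be convergent sequences with statistics $\Lambda^1,\Lambda^2,\ldots$, and suppose that $\Lambda^{2m}\to\Lambda$ and $\Lambda^{2m+1}\to\Lambda'$. There is a sequence $S$ such that, for all finite $F$ and all $k\in\Z^+$, the limit points of its distributions $\Lambda_N(F,k)$ lie on the segment joining $\Lambda(F,k)$ and $\Lambda'(F,k)$ and include both endpoints.
\end{lemma}
\begin{proof}
Let $F_1\subseteq F_2\subseteq\cdots$ be finite sets with union $\Q^+$. By Dirichlet's simultaneous approximation theorem, there are integers $\omega_m\geq m$ such that $\omega_m\ln\beta$ is within $1/m$ of an integer for all $\beta\in F_m$. Let $\theta_m(y)$ be the fractional part of $\omega_m\ln y$.

Choose integers $n_{m,i}$, for $0\leq i\leq m$, with
\[n_{m,m}=n_{m+1,0},\qquad n_{m,i+1}>m^2n_{m,i},\qquad n_{m,0}\geq m^3\omega_m.\]
Since $S_m$ and $S_{m+1}$ are convergent, we may also take $n_{m,0}$ so large that the following holds.
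\begin{itemize}
\item[$(*)$] Let $F\subseteq F_m$, $k\leq m$, $m'\in\{m,m+1\}$, and $N\geq n_{m,0}/m$. For every interval $J\subseteq[0,N]$ and every tuple $w$, the measure of the set of $x\in J$ at which $S_{m'}$ has $W_F(x,k)=w$ is within $N/\omega_m^2$ of $|J|\,\Lambda^{m'}(F,k)(w)$.
\end{itemize}
Define $S$ arbitrarily before $n_{1,0}$. For $n_{m,i}\leq n<n_{m,i+1}$, use \emph{rule $(m,i)$}:
\[S[n]=\begin{cases}S_{m+1}[n]&\text{if }\theta_m(n)<i/m\\ S_m[n]&\text{otherwise.}\end{cases}\]
Rule $(m+1,0)$ is the same as rule $(m,m)$.

Fix a nonempty $F$, an integer $k$, and $\eta\in(0,1)$; implied constants may depend on these. The positions in the windows with $x\in[\eta N,N]$ lie between two positive constant multiples of $N$. Let $[n_{m,i},n_{m,i+1})$ contain the least of them, so that $m\to\infty$ with $N$. For large $N$, we have $N\geq n_{m,0}/m$, and all these positions follow rule $(m,i)$ or $(m,i+1)$. Each position $n$ in $W_\beta(x,k)$ equals $\beta x+O(1)$, and $\omega_m/N\leq 1/m^2$. So for large $N$, the phase $\theta_m(n)$ is within $2/m$ of $\theta_m(x)$ modulo 1.

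Discard those $x\in[\eta N,N]$ for which $\theta_m(x)$ is within $3/m$ of 0 or $i/m$ modulo 1. They have measure $O(N/m)$. The remaining $x$ form $O(\omega_m)$ intervals. On each interval, either all windows are copied from $S_m$ or all are copied from $S_{m+1}$. By $(*)$, each probability in $\Lambda_N(F,k)$ is within $\eta+O(1/m)$ of the corresponding probability in a single convex combination of $\Lambda^m(F,k)$ and $\Lambda^{m+1}(F,k)$. As $\eta$ is arbitrary, all limit points lie on the segment.

Finally, take $N=m\,n_{m,0}$. For large $m$, all windows with $x\in[\eta N,N]$ follow rule $(m,0)$ and so are copied from $S_m$. Even and odd $m$ give the two endpoints.
\end{proof}

We next build systems that look random to $d$ heads but are compressed by $d+1$ heads, for many choices of speeds. As in~\cite{MFSD}, we use parity relations. Ours are those of Ledrappier's shift~\cite{Led78} and its analogues in other dimensions.

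\begin{construction}\label{const:nested}
Identify $\Sigma$ with $\Z/b\Z$.

\paragraph{Speeds.} For $1\leq i\leq m$, let $\alpha_{m,i}=1-1/p$, using a different prime $p>2m^2$ for each pair $(m,i)$. Then $\alpha_{m,i}^{m^2}\geq 1/2$. These speeds are multiplicatively independent, since the largest of the primes $p$ in a relation could not cancel. For $0\leq d\leq m$, put $A_{m,d}=\{\alpha_{m,1},\ldots,\alpha_{m,d}\}$.

\paragraph{One level.} Fix $d\in\Z^+$. For $m\geq d$, let $B_m=\{0,\ldots,m-1\}^d$. Give each $a\in B_m$ a rate $p_m(a)$ proportional to $\prod_i\alpha_{m,i}^{a_i}$, with total rate 1. Fix a partition of $\N$ into periodic sets of these densities, and let $\iota_{m,a}:\N\to\N$ enumerate the set for $a$ in increasing order.

Call $a$ \emph{interior} if all its coordinates are positive. The rates are within a factor of 2 of each other, so the other points have total rate at most $2d/m$. Let $G_m$ be the group of arrays $y:B_m\to\Sigma$ that satisfy
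\begin{equation}\label{eq:parity}
y(a)+\sum_{i=1}^dy(a-e_i)=0
\end{equation}
for all interior $a$, where $e_i$ is the $i$th unit vector.

\paragraph{Nesting.} For $M\geq d$, the system $\cY(d,M)$ has streams $\sigma=(a^d,\ldots,a^M)\in B_d\times\cdots\times B_M$. The rate of $\sigma$ is $\prod_mp_m(a^m)$, and $P_\sigma$ is the range of $\iota_{d,a^d}\circ\cdots\circ\iota_{M,a^M}$. The rates are distinct, by multiplicative independence. The array $Y$ is uniform on the group of arrays that, for each $m$, lie in $G_m$ as functions of $a^m$ whenever the other variables are fixed.

For $M<d\leq\infty$, let $\cY(d,M)$ be a single uniform stream. Let $\cY(0,M)$ be a single stream with constant value 0.
\end{construction}

\begin{lemma}\label{lem:independent}
For $1\leq d\leq M$, any $d$ or fewer of the variables $Y_\sigma$ in $\cY(d,M)$ are independent and uniform.
\end{lemma}
\begin{proof}
We first show that $G_m$ projects onto any set of at most $d$ coordinates. Otherwise, by duality for finite abelian groups, some nonzero linear combination of the relations~\eqref{eq:parity} has at most $d$ nonzero coefficients. As a Laurent polynomial over $\Z/b\Z$, this combination is
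\[\varphi\cdot(1+u_1^{-1}+\cdots+u_d^{-1})\]
for some $\varphi\neq 0$. The Minkowski sum of the Newton polytopes of the two factors has dimension $d$, so it has at least $d+1$ vertices. Each vertex is a sum of exponents from the two factors in exactly one way, so its coefficient in the product is a nonzero coefficient of $\varphi$. This is a contradiction.

Now take at most $d$ streams, and let $\sigma=(a^d,\ldots,a^M)$ be one of them. For each $m$, choose $y_m\in G_m$ that is 1 at $a^m$ and 0 at the other elements of $B_m$ occurring in these streams. The tensor product of the $y_m$ belongs to the group on which $Y$ is uniform. It is 1 at $\sigma$ and 0 at the other chosen streams. So the projection of that group onto the chosen streams is surjective, and it carries the uniform distribution to the uniform distribution.
\end{proof}

For a family $\Lambda$ of window distributions, write $E_\Lambda(A,k)$ for $H(W_1\mid W_A)/k$ computed under $\Lambda(A\cup\{1\},k)$.

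\begin{lemma}\label{lem:statistics}
Let $1\geq s_1\geq s_2\geq\cdots\geq 0$. There is a limit $\Lambda$ of statistics of convergent sequences such that, for every $h\in\Z^+$,
\begin{enumerate}
\item $E_\Lambda(A,k)\geq s_h$ whenever $|A|<h$ and $k\in\Z^+$;
\item $\displaystyle\limsup_{m\to\infty}\,\limsup_{k\to\infty}E_\Lambda(A_{m,h-1},k)\leq s_h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assign mass $1-s_1$ to $d=0$, mass $s_d-s_{d+1}$ to each $d\in\Z^+$, and mass $\lim_hs_h$ to $d=\infty$. Split each positive mass into infinitely many positive rationals. This gives \emph{components} $c=1,2,\ldots$, with weights $w_c$ and orders $d_c$, such that
\[\sum_cw_c=1\qquad\text{and}\qquad\sum_{c:\,d_c\geq h}w_c=s_h.\]
Fix a partition of $\N$ into periodic sets $P_c$ of densities $w_c$. For each $M$, write independent shuffles of the systems $\cY(d_c,M)$ along the sets $P_c$ with $c\leq M$, and write 0 elsewhere. The result is the shuffle of a finite system. By Lemma~\ref{lem:finite}, almost every outcome $S_M$ is convergent, with the statistics $\Lambda^M$ described there. Let $\Lambda$ be the limit of a subsequence of $(\Lambda^M)$.

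For (1), consider the distribution $\lambda_x$ of $W_{A\cup\{1\}}$ at a large $x$, and a component $c\leq M$ with $d_c\geq h$. Its streams have distinct rates. By Lemma~\ref{lem:finite}(1), each copy of its array contributes at most one symbol to each window, and hence at most $h$ symbols in all. By Lemma~\ref{lem:independent}, or trivially if $d_c>M$, all symbols from this component in the windows are independent and uniform. They are also independent of the other components. So under $\lambda_x$, the entropy $H(W_1\mid W_A)$ is at least the number of positions of $W_1$ in such components. Conditional entropy is concave, and averaging over $x$ gives
\[E_{\Lambda^M}(A,k)\geq\sum_{c\leq M,\ d_c\geq h}w_c.\]
Now let $M\to\infty$ along the subsequence.

For (2), let $M\geq m\geq h$, and consider a component $c\leq m$ of order $d$ with $1\leq d<h$. For any $a^d,\ldots,a^{m-1}$, let $\kappa$ be the increasing enumeration of $P_c$ composed with $\iota_{d,a^d}\circ\cdots\circ\iota_{m-1,a^{m-1}}$. In the position $\kappa(\iota_{m,a}(j))$, the integer $j$ determines both the deeper coordinates $a^{m+1},\ldots,a^M$ and the copy of the array, independently of $a$. So for all interior $a\in B_m$ and all $j$, relation~\eqref{eq:parity} gives
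\[S_M\big[\kappa(\iota_{m,a}(j))\big]=-\sum_{i=1}^dS_M\big[\kappa(\iota_{m,a-e_i}(j))\big].\]
We have $p_m(a-e_i)=p_m(a)/\alpha_{m,i}$. Thus, if the position on the left is $n$, the $i$th position on the right is $\alpha_{m,i}n$ plus a periodic function of $n$. None of these positions depends on $M$.

Components of order 0 contain only zeros. So every symbol is zero or is given by one of these relations, apart from a periodic set of positions, independent of $M$, of density at most
\[\xi_m=s_h+\sum_{c>m}w_c+\frac{2h}{m}.\]
Therefore $W_1$ is determined by $W_{A_{m,h-1}}$, the symbols at the excluded positions, the residues and rounding offsets of the window endpoints, and $O(1)$ symbols near those endpoints. It follows that
\[E_{\Lambda^M}(A_{m,h-1},k)\leq\xi_m+O(1/k),\]
with a constant independent of $M$. Let $M$, then $k$, and then $m$ tend to infinity.
\end{proof}

\section{Main Theorems}\label{sec:main}

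We begin with the possible vectors of compression ratios.

\begin{theorem}\label{thm:region}
Let $\bA=(A_1,\ldots,A_m)$ be a list of speed sets.
\begin{enumerate}
\item For every $S\in\Sigma^\omega$, there is $v\in K(\bA)$ with $\rho^{A_i}(S)\leq v_i\leq R^{A_i}(S)$ for all $i$.
\item For every $v$ in the relative interior of $K(\bA)$, there is $S\in\Sigma^\omega$ with $\rho^{A_i}(S)=R^{A_i}(S)=v_i$ for all $i$.
\end{enumerate}
In particular, $K(\bA)$ is the closure of the set of vectors of ratios of sequences whose lower and upper ratios agree for each $A_i$.
\end{theorem}
\begin{proof}
Part (1) follows from Lemma~\ref{lem:profile}. By Lemmas~\ref{lem:convex} and~\ref{lem:dense}, $V(\bA)$ is a convex set with closure $K(\bA)$, so it contains the relative interior of $K(\bA)$. Lemma~\ref{lem:shuffle} now gives (2).
\end{proof}

\begin{corollary}
Let $a_i,a'_i\geq 0$, and let $c$ be real. The inequality
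\[\sum_ia_i\,\rho^{A_i}(S)\leq c+\sum_ia'_i\,R^{A_i}(S)\]
holds for all sequences $S$ if and only if $\sum_i(a_i-a'_i)\,r(1\mid A_i)\leq c$ holds for all profiles $r$.
\end{corollary}
\begin{proof}
Part (1) of the theorem gives sufficiency. Part (2) and continuity give necessity.
\end{proof}

\begin{corollary}\label{cor:undecidable}
No algorithm decides, given a list $\bA$ of speed sets and a rational vector $v$, whether for every $\varepsilon>0$ some sequence has both $\rho^{A_i}(S)$ and $R^{A_i}(S)$ within $\varepsilon$ of $v_i$ for all $i$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:region}, the question is whether $v\in K(\bA)$. We use two known results. Yashfe~\cite[Theorem~1]{Yashfe} proved that it is undecidable, given $n$ and an integer-valued polymatroid $g$ on $\{1,\ldots,n\}$, whether $g$ is almost entropic. The decomposition of Mat\'u\v{s} and Csirmaz~\cite[Corollary~2]{MC16} says that a polymatroid is almost entropic if and only if its tight part is. Adding a function $J\mapsto\sum_{i\in J}m_i$, with $m_i\geq 0$, leaves the tight part unchanged, so it does not affect whether a polymatroid is almost entropic.

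Given $g$, let $\beta_i$ be the reciprocal of the $i$th prime, and define
\[r_g(F)=c\sum_{\tau\in\Q^+}\tau\,g(\{i\mid\tau\beta_i\in F\}),\]
where $c>0$ is a rational chosen so that $r_g(\{1\})\leq 1$. The sum has finitely many nonzero terms, and $r_g$ satisfies (P2) and (P3). Let $\bA$ list all subsets of the sets $\{\beta_j/\beta_i\mid i<j\leq n\}$, and let $v$ list the corresponding values $r_g(1\mid A)$. If $g$ is almost entropic, then $r_g$ is a profile, so $v\in K(\bA)$.

Conversely, suppose that $v$ comes from a profile $r$. Write $\beta_J=\{\beta_i\mid i\in J\}$. Telescoping and (P2) give
\[r(\beta_J)=\sum_{i\in J}\beta_i\,r\big(1\;\big|\;\{\beta_j/\beta_i\mid j\in J,\ j>i\}\big),\]
and the same identity holds for $r_g$. So $J\mapsto r_g(\beta_J)=r(\beta_J)$ is almost entropic. The quotients $\beta_i/\beta_j$ with $i\neq j$ are distinct, so
\[\frac{r_g(\beta_J)}{c}=g(J)+\sum_{i\in J}\sum_{j\neq i}\frac{\beta_i}{\beta_j}\,g(\{j\}).\]
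Hence $g$ is almost entropic.
\end{proof}

There are integer-valued polymatroids $g$ that are not almost entropic~\cite{ZY98}. For such $g$, the function $r_g$ is monotone and submodular, but its vector $v$ lies outside $K(\bA)$. So (P1) cannot be replaced by Shannon's inequalities. They are enough, however, to find the largest gain over a single head.

\begin{theorem}\label{thm:zeta}
Let $A$ be a speed set.
\begin{enumerate}
\item For every $S\in\Sigma^\omega$,
\[\DimFS{}(S)\leq\zeta(A)\,R^A(S)\qquad\text{and}\qquad\dimFS{}(S)\leq\sum_{\gamma\in\Gamma(A)}\min\{\gamma,\rho^A(S)\}.\]
\item For all $s\in[0,1]$ and $u\in[s/\zeta(A),s]$, there is $S\in\Sigma^\omega$ with
\[\dimFS{}(S)=\DimFS{}(S)=s\qquad\text{and}\qquad\rho^A(S)=R^A(S)=u.\]
\end{enumerate}
In particular, the minimum of $R^A$ over normal sequences is $1/\zeta(A)$, and $\rho^A(S)=0$ if and only if $\dimFS{}(S)=0$.
\end{theorem}
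\begin{proof}
Write $\Gamma=\Gamma(A)$. For (1), let $C$ use $A$, let $D\subseteq\Gamma$ be a finite set containing 1, and put
\[\partial D=\{\gamma\alpha\mid\gamma\in D,\ \alpha\in A\}\setminus D.\]
Reveal the windows with speeds in $\partial D$, and then those with speeds in $D$ in increasing order. When $\gamma\in D$ is reached, all of $W_{\gamma A}$ has been revealed. So the chain rule gives
\[H(W_1)\leq\sum_{\gamma\in\partial D}H(W_\gamma)+\sum_{\gamma\in D}H(W_\gamma\mid W_{\gamma A}).\]
Here $H(W_\gamma)\leq\gamma k+2$, and $H(W_\gamma\mid W_{\gamma A})=\gamma k\,E_{\gamma N}(A,\gamma k)$ by~\eqref{eq:scaling}. For large $k$, Lemma~\ref{lem:lower} now yields
\begin{equation}\label{eq:master}
E_N(\emptyset,k)\leq\sum_{\gamma\in\Gamma\setminus D}\gamma+\sum_{\gamma\in D}\frac{f_C(\gamma N)}{N}+O\Big(\frac{\log k}{k}\Big)+o(1).
\end{equation}
Take the limit superior in $N$, the limit in $k$, and the infimum over $C$. By Corollary~\ref{cor:formula},
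\[\DimFS{}(S)\leq\sum_{\gamma\in\Gamma\setminus D}\gamma+R^A(S)\sum_{\gamma\in D}\gamma.\]
Since $\zeta(A)<\infty$, letting $D$ exhaust $\Gamma$ proves the first inequality.

If we instead use $f_C(\gamma N)\leq f_C(N)$ in~\eqref{eq:master} and take the limit inferior in $N$, we get
\[\dimFS{}(S)\leq\sum_{\gamma\in\Gamma\setminus D}\gamma+|D|\,\rho^A(S).\]
When $\rho^A(S)>0$, take $D=\{\gamma\in\Gamma\mid\gamma\geq\rho^A(S)\}$. When $\rho^A(S)=0$, let $D$ exhaust $\Gamma$. This proves the second inequality.

For (2), write $1/\zeta(A)=\sum_jw_j$ with positive rational terms, and take independent $\Sigma$-valued variables $U_j$ of entropy $s$. Form the system with a stream of rate $w_j\gamma$ and value $U_j$ for each $j$ and each $\gamma\in\Gamma$. The rates sum to 1, and $v_\cY(\emptyset)=s$. An element $\gamma\in\Gamma$ has $\gamma/\alpha\in\Gamma$ for some $\alpha\in A$ exactly when $\gamma\neq 1$. Splitting~\eqref{eq:value} over the independent families indexed by $j$, we see that only $\gamma=1$ contributes, so
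\[v_\cY(A)=\sum_jw_js=\frac{s}{\zeta(A)}.\]
A system with one stream of entropy $s$ has $v_\cY(\emptyset)=v_\cY(A)=s$. Lemmas~\ref{lem:convex} and~\ref{lem:shuffle} now give every value of $u$.

For the last sentence of the theorem, recall that $S$ is normal if and only if $\dimFS{}(S)=1$~\cite{SS72,BHV}, and that $\rho^A\leq\rho^\emptyset$.
\end{proof}

The theorem determines the best upper ratio for given numbers of heads and movement states, provided the number of movement states is large.

\begin{corollary}
Let $t\geq h\geq 2$. On every normal sequence, every $h$-head compressor with $|T|\leq t$ has upper ratio at least
\[\frac{(h-1)!}{t^{h-1}}.\]
For each $h$ and all sufficiently large $t$, there is a normal sequence on which this number is the infimum of the upper ratios of these compressors.
\end{corollary}
\begin{proof}
Let $\alpha_1>\cdots>\alpha_d$, with $d<h$, be the distinct trailing speeds in $(0,1)$. They have a common denominator at most $t$, so $1-\alpha_i\geq i/t$. By~\eqref{eq:euler}, their set $A$ has $\zeta(A)\leq t^d/d!\leq t^{h-1}/(h-1)!$.

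For sharpness, take $A=\{1-i/t\mid 1\leq i<h\}$. P\'olya~\cite{Pol18} proved that the gaps between integers composed of primes from a fixed finite set tend to infinity. So for large $t$, all but at most one of the numerators $t-i$ have a prime factor at least $h$. Such a prime divides only one of $t,t-1,\ldots,t-h+1$. A multiplicative relation among the speeds could therefore involve at most one speed, and so must be trivial. Equality holds in~\eqref{eq:euler}. Apply Theorem~\ref{thm:zeta}, noting that the compressors of Lemma~\ref{lem:upper} have $h$ heads and $|T|=t$.
\end{proof}

Finally, when the speeds may vary, all constraints disappear except monotonicity in $h$ and $\dimFS{(h)}\leq\DimFS{(h)}$.

\begin{theorem}\label{thm:hierarchy}
Let $(s_h)_{h\geq 1}$ and $(s'_h)_{h\geq 1}$ be nonincreasing sequences with $0\leq s_h\leq s'_h\leq 1$. There is $S\in\Sigma^\omega$ such that, for all $h\in\Z^+$,
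\[\dimFS{(h)}(S)=s_h\qquad\text{and}\qquad\DimFS{(h)}(S)=s'_h.\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:statistics} to $(s_h)$ and to $(s'_h)$, with the same speeds $\alpha_{m,i}$, obtaining $\Lambda$ and $\Lambda'$. Alternate between the convergent sequences whose statistics approach these two families, and let $S$ be given by Lemma~\ref{lem:glue}.

The conditional entropy under a mixture of two distributions is at least the smaller of their conditional entropies, and at most the larger plus 1. Hence, for all $A$ and all $k\in\Z^+$,
\begin{align*}
\liminf_{N\to\infty}E_N(A,k)&=\min\{E_\Lambda(A,k),E_{\Lambda'}(A,k)\},\\
\limsup_{N\to\infty}E_N(A,k)&=\max\{E_\Lambda(A,k),E_{\Lambda'}(A,k)\}+O(1/k).
\end{align*}
By Corollary~\ref{cor:formula} and Lemma~\ref{lem:statistics}(1), we have $\rho^A(S)\geq s_h$ and $R^A(S)\geq s'_h$ whenever $|A|<h$. By Lemma~\ref{lem:statistics}(2), the sets $A=A_{m,h-1}$ approach both bounds as $m\to\infty$. Taking infima over $A$ completes the proof.
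\end{proof}

\begin{corollary}
For every $h\in\Z^+$, there is a normal sequence $S$ with $\dimFS{(h)}(S)=1$ and $\DimFS{(h+1)}(S)=0$.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{ABC} C.~Aistleitner, V.~Becher, and O.~Carton. Normal numbers with digit dependencies. \emph{Trans. Amer. Math. Soc.}, 372:4425--4446, 2019.

\bibitem{AHLM} K.~B. Athreya, J.~M. Hitchcock, J.~H. Lutz, and E.~Mayordomo. Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM J. Comput.}, 37:671--705, 2007.

\bibitem{BCH15} V.~Becher, O.~Carton, and P.~A. Heiber. Normality and automata. \emph{J. Comput. System Sci.}, 81:1592--1613, 2015.

\bibitem{BCH18} V.~Becher, O.~Carton, and P.~A. Heiber. Finite-state independence. \emph{Theory Comput. Syst.}, 62:1555--1572, 2018.

\bibitem{BHV} C.~Bourke, J.~M. Hitchcock, and N.~V. Vinodchandran. Entropy rates and finite-state dimension. \emph{Theoret. Comput. Sci.}, 349:392--406, 2005.

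\bibitem{CP} O.~Carton and S.~Perifel. Deterministic pushdown automata can compress some normal sequences. arXiv:2205.00734, 2022.

\bibitem{CY02} T.~H. Chan and R.~W. Yeung. On a relation between information inequalities and group theory. \emph{IEEE Trans. Inform. Theory}, 48:1992--1995, 2002.

\bibitem{CT06} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{CGLL} J.~Cruz, S.~Glashausser, X.~Li, and N.~Lutz. Adaptive multi-head finite-state gamblers. arXiv:2603.16034, 2026.

\bibitem{CGL} J.~Cruz, S.~Glashausser, and N.~Lutz. One adaptive trailing head can outperform many oblivious trailing heads. arXiv:2606.00127, 2026.

\bibitem{FSD} J.~J. Dai, J.~I. Lathrop, J.~H. Lutz, and E.~Mayordomo. Finite-state dimension. \emph{Theoret. Comput. Sci.}, 310:1--33, 2004.

\bibitem{HRSV} D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. \emph{J. Comput. System Sci.}, 60:442--464, 2000.

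\bibitem{MFSD} X.~Huang, X.~Li, J.~H. Lutz, and N.~Lutz. Multi-head finite-state dimension. arXiv:2509.22912, 2025.

\bibitem{KS21} A.~Kozachinskiy and A.~Shen. Automatic Kolmogorov complexity, normality, and finite-state dimension revisited. \emph{J. Comput. System Sci.}, 118:75--107, 2021.

\bibitem{Led78} F.~Ledrappier. Un champ markovien peut \^etre d'entropie nulle et m\'elangeant. \emph{C. R. Acad. Sci. Paris S\'er. A}, 287:561--563, 1978.

\bibitem{MFSC} N.~Lutz. Multihead finite-state compression. arXiv:2510.17544, 2025.

\bibitem{MC16} F.~Mat\'u\v{s} and L.~Csirmaz. Entropy region and convolution. \emph{IEEE Trans. Inform. Theory}, 62:6007--6018, 2016. Numbering as in arXiv:1310.5957.

\bibitem{NPS} S.~Nandakumar, S.~Pulari, and Akhil~S. Finite-state relative dimension, dimensions of A.~P. subsequences and a finite-state van Lambalgen's theorem. arXiv:2305.06570, 2023.

\bibitem{Pol18} G.~P\'olya. Zur arithmetischen Untersuchung der Polynome. \emph{Math. Z.}, 1:143--148, 1918.

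\bibitem{SS72} C.~P. Schnorr and H.~Stimm. Endliche Automaten und Zufallsfolgen. \emph{Acta Inform.}, 1:345--359, 1972.

\bibitem{Shen} A.~Shen. Inequalities for entropies and dimensions. arXiv:2209.07243, 2022.

\bibitem{Yashfe} G.~Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302, 2025.

\bibitem{ZY97} Z.~Zhang and R.~W. Yeung. A non-Shannon-type conditional inequality of information quantities. \emph{IEEE Trans. Inform. Theory}, 43:1982--1986, 1997.

\bibitem{ZY98} Z.~Zhang and R.~W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inform. Theory}, 44:1440--1452, 1998.

\bibitem{ZL78} J.~Ziv and A.~Lempel. Compression of individual sequences via variable-rate coding. \emph{IEEE Trans. Inform. Theory}, 24:530--536, 1978.

\end{thebibliography}

\end{document}
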